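\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\oF}{\overline F}
\newcommand{\oP}{\overline P}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\OW}{\mathrm{OW}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Upper Bound for the Worst-Case Relay Attack Problem from One-Way Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bilevel problem in which an attacker disables relays on a transmission grid and a defender limits the load shed by solving a DC optimal power flow (DCOPF) problem.
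Johnson and Dey obtain a lower bound by deleting Ohm's law, which leaves a network flow problem that ignores the line susceptances.
We ask how much load shed this can miss, and we answer exactly.
Make every line that lies on a cycle one-way, so that it still lies on a directed cycle.
We prove that the supremum of the DCOPF load shed over all susceptances equals the largest network flow load shed over these orientations.
This gives the best possible susceptance-free upper bound on the worst-case attack, and a necessary and sufficient condition for the network flow bound to be exact for all susceptances.
The upper bound has a mixed integer linear formulation whose dual variables are bounded by 1, and a cut formula in which cut capacity is replaced by the weight of a minimum dijoin.
It remains valid for every continuous flow law under which power moves from higher to lower phase angles.
Last, we bound the load shed of AC optimal power flow on any meshed network by that of one-way copies of its second-order cone relaxation.
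This needs no phase shifters, and it needs load over-satisfaction only when losses and variable voltages are both present.
\end{abstract}

\section{Introduction}\label{sec:intro}

Protective relays are increasingly reachable over communication networks, and an intruder who controls them can disconnect equipment in many places at once.
A planner assessing this threat needs examples of damaging attacks, and also a guarantee that no attack is much worse.

We study such guarantees for the \emph{worst-case relay attack problem}.
The attacker selects a limited number of relays and disables the components they control.
The defender then minimizes load shed by solving a DC optimal power flow (DCOPF) problem.

Models of this kind go back to \citet{SWB04}.
The decomposition of \citet{SWB09} handles large networks, but its upper bound rests on an assumption about the damage that a single component can cause.
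In \citet{SMBP21}, the authors obtain an exact method by bounding dual variables by the total load, and they note that this bound can be weak.
Smaller bounds are hard to verify in general bilevel problems \citep{KLPS20}.

Following \citet{SCNB18}, \citet{JD21} delete Ohm's law from the defender's problem.
The result is a network flow problem with duals bounded by 1, and it gives a lower bound that they compute on thousands of buses.
They prove that it is exact when the thermal limits exceed the total load by a factor depending on the susceptances and the network size.
They leave upper bounds for future work.

Deleting Ohm's law also deletes the susceptances from the data.
This raises the question we answer here: \emph{among all grids that have the same network flow model, how large can the true load shed be?}

The opposite extreme is understood.
If the susceptances may be any nonnegative numbers, every acyclic flow can be made to obey Ohm's law \citep[Proposition 1]{BS16}, so network flow describes the best case.
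For the worst case, \citet{BV10} give a nonlinear programming model of an attacker who changes reactances to overload a line.
When injections are fixed, the worst susceptances reduce the network to a spanning tree, because by Kirchhoff's theorem a DC flow is an average of spanning tree flows.
We will see that this fails once the defender can redispatch.

The closest general results concern linear programs with interval data, where the worst case is found by enumerating sign vectors \citep{Rohn81,Hladik13}.
The linear case of our main theorem is an analogue for unbounded intervals.
Our additions are that the relevant sign vectors are the one-way street systems of \citet{Robbins39}, that each leaves a pure network flow problem, and that the bound survives for nonlinear flow laws.

For AC power flow, the second-order cone relaxation of \citet{Jabr06} is exact under load over-satisfaction on trees, and on meshed networks with a phase shifter in every cycle \citep{SL12,FL13}.
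Without phase shifters, the angles it produces need not sum to zero around cycles; see \citet{LJP26} for a recent discussion.
Solvability conditions such as those of \citet{DCB13} and \citet{NC26} treat a given injection vector.
We instead let a fixed point theorem choose the dispatch.

Our contributions are:
\begin{enumerate}
\item An exact combinatorial formula for the worst DCOPF load shed over all susceptances, with its consequences and its complexity,
\item A mixed integer linear program (MILP) for the resulting upper bound on the worst-case attack, with no guessed constants, and
\item An extension of the upper bound to nonlinear flow laws and to AC power flow on meshed networks.
\end{enumerate}
Section \ref{sec:formulation} states the model and Section \ref{sec:oneway} defines the bound.
Section \ref{sec:theory} gives the main results, Section \ref{sec:ac} treats AC power flow, and Section \ref{sec:conclusion} concludes.
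Proofs are in Appendix \ref{sec:proofs}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Nomenclature}

Our notation is close to that of \citet{JD21}.

\subsubsection{Sets}
\begin{description}
\item[$\cB,\cK,\mathcal G,\mathcal R$] Buses, lines, generators and relays; parallel lines are allowed, and $m=|\cK|$
\item[$\cK_b$] Lines incident to bus $b$
\item[$\partial S$] Lines with exactly one end in $S\subseteq\cB$
\end{description}

\subsubsection{Parameters}
\begin{description}
\item[$o(k),d(k),b(g)$] Origin and destination of line $k$, and bus of generator $g$
\item[$N$] Incidence matrix, with $N_{o(k),k}=1$ and $N_{d(k),k}=-1$
\item[$B_k,\oF_k$] Susceptance and thermal limit of line $k$, both positive
\item[$\oP_g,\oP_b,D_b$] Capacity of generator $g$, total capacity at bus $b$, and demand at $b$, all nonnegative
\item[$U$] Attack budget
\end{description}
We write $D(S)=\sum_{b\in S}D_b$, and likewise for other vectors.

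\subsubsection{Variables}
\begin{description}
\item[$\delta_r$] Equal to 1 if relay $r$ is attacked
\item[$u_g,v_k,w_b$] Equal to 1 if generator $g$, line $k$, or the load at $b$ is available
\item[$f_k,p_b,l_b,\theta_b$] Line flow, generation, load shed and phase angle
\end{description}

\subsection{Worst-Case Relay Attack Formulation}

For a given network, consider the polytope
\[
\Pi=\{(f,p,l):\ Nf=p+l-D,\ \ -\oF\le f\le\oF,\ \ 0\le p\le\oP,\ \ 0\le l\le D\}.
\]
Let $z^\NF$ be the minimum of $l(\cB)$ over $\Pi$.
Let $z^\DC(B)$ be the minimum when we also impose Ohm's law,
\begin{equation}\label{eq:ohm}
f_k=B_k(\theta_{o(k)}-\theta_{d(k)})\qquad\forall k\in\cK .
\end{equation}
As in the theoretical analysis of \citet{JD21}, the phase angles are unbounded.

The set $\mathcal A$ of attacks consists of the binary vectors $(\delta,u,v,w)$ with $\sum_r\delta_r\le U$ in which a component is available exactly when none of its relays is attacked.
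These conditions are linear.
For a line controlled by the relays in $\mathcal R_k$, they read $v_k\ge1-\sum_{r\in\mathcal R_k}\delta_r$ and $v_k\le1-\delta_r$ for $r\in\mathcal R_k$.

An attack $a$ leaves a \emph{surviving network} of available lines, generators and loads, whose values we mark with the subscript $a$.
The worst-case relay attack problem is
\begin{equation}\label{eq:attack}
Z^\DC(B)=\max_{a\in\mathcal A}\Big\{\sum_{b\in\cB}D_b(1-w_b)+z_a^\DC(B)\Big\}.
\end{equation}
Replacing $z_a^\DC(B)$ by $z_a^\NF$ gives the network flow restriction, with value $Z^\NF\le Z^\DC(B)$.

\section{One-Way Network Flow Bound}\label{sec:oneway}

We keep the network flow defender and give the attacker one further power, that of choosing the direction in which each line may be used.
A \emph{cut-arc} is a line that lies on no cycle of the undirected network.

\begin{definition}
Let $\sigma\in\{-1,0,1\}^\cK$ vanish exactly on the cut-arcs.
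Direct line $k$ from $o(k)$ to $d(k)$ if $\sigma_k=1$, and the opposite way if $\sigma_k=-1$.
We call $\sigma$ a \emph{strong orientation} if every directed line lies on a directed cycle, and we write $\Sigma$ for the set of strong orientations.
Define
\[
z(\sigma)=\min\{l(\cB):\ (f,p,l)\in\Pi,\ \ \sigma_kf_k\ge0\ \ \forall k\in\cK\},
\qquad
z^\OW=\max_{\sigma\in\Sigma}z(\sigma).
\]
The \emph{one-way bound} $Z^\OW$ is the value of (\ref{eq:attack}) with $z_a^\OW$ in place of $z_a^\DC(B)$.
\end{definition}

Cut-arcs remain two-way.
A tree has only the strong orientation $\sigma=0$, and a ring has two.
After an attack, cut-arcs and strong orientations refer to the surviving network.

A \emph{circulation} is a vector $y$ with $Ny=0$.
Its signs can be used to encode a strong orientation, which leads to the following MILP:
\begin{subequations}\label{eq:milp}
\begin{align}
\max\quad&\sum_{b\in\cB}D_b\alpha_b-\sum_{g\in\mathcal G}\oP_g\gamma_g-\sum_{k\in\cK}\oF_k\lambda_k\\
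\text{s.t.}\quad&(\delta,u,v,w)\in\mathcal A,\qquad Ny=0\\
&\alpha_b\le\mu_b+1-w_b&&\forall b\in\cB\\
&\gamma_g\ge\mu_{b(g)}+u_g-1&&\forall g\in\mathcal G\\
&\lambda_k\ge\mu_{o(k)}-\mu_{d(k)}+v_k-1-\xi_k^+&&\forall k\in\cK\\
&\lambda_k\ge\mu_{d(k)}-\mu_{o(k)}+v_k-1-\xi_k^-&&\forall k\in\cK\\
&-mv_k\le y_k\le mv_k&&\forall k\in\cK\\
&(m+1)\xi_k^+-m\le y_k\le m-(m+1)\xi_k^-&&\forall k\in\cK\\
&0\le\alpha,\gamma,\lambda\le1,\qquad\mu,\xi^+,\xi^-\text{ binary}.
\end{align}
\end{subequations}

\begin{observation}\label{obs:milp}
The optimal value of (\ref{eq:milp}) is $Z^\OW$.
\end{observation}

The formulation has linear size.
Its dual variables $\alpha,\gamma,\lambda,\mu$ lie in $[0,1]$, and no load, limit or susceptance appears in a constraint.

\section{Theoretical Analysis of the Quality of the One-Way Bound}\label{sec:theory}

One-way flows generally violate Ohm's law, so it is not evident that $z^\OW$ bounds anything.
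Our main result shows that it is an upper bound, and that it is the smallest one that does not depend on the susceptances.

\begin{theorem}\label{thm:main}
For every network,
\[
\sup_{B>0}z^\DC(B)=z^\OW .
\]
More precisely:
\begin{enumerate}
\item[(a)] For each line let $\psi_k:[-\oF_k,\oF_k]\to\R$ be continuous, with $t\,\psi_k(t)\ge0$ for all $t$.
Then there are $(f,p,l)\in\Pi$ and $\theta$ such that $l(\cB)\le z^\OW$ and $\theta_{o(k)}-\theta_{d(k)}=\psi_k(f_k)$ for all $k$.
\item[(b)] For every $\varepsilon\in(0,1]$ there is $B\in[1,m/\varepsilon]^\cK$ with $z^\DC(B)\ge z^\OW-\varepsilon\oF(\cK)$.
\end{enumerate}
\end{theorem}

Ohm's law is the case $\psi_k(t)=t/B_k$.
When $\oF_k\le B_k$, the choice $\psi_k(t)=\arcsin(t/B_k)$ gives the lossless sine model used for vulnerability analysis by \citet{PMDL10}.
Thus no nonlinear law of this kind is worse than the worst linear ones.

\begin{corollary}\label{cor:attack}
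For every relay structure and budget, $\sup_{B>0}Z^\DC(B)=Z^\OW$.
Hence the network flow restriction is exact for all susceptances if and only if $Z^\NF=Z^\OW$.
In particular, this holds if $\oF_k\ge D(\cB)$ on every line that is not a cut-arc.
\end{corollary}

The last statement, which also follows from the acyclicity of DC flows, shows that our criterion contains the sufficient condition in Corollary 1 of \citet{JD21}.

By the max-flow min-cut theorem, $z^\NF=\max_{S\subseteq\cB}\{D(S)-\oP(S)-\oF(\partial S)\}$.
The one-way bound has the same form with a smaller import capacity.

\begin{definition}
An \emph{inlet} of $S\subseteq\cB$ is a nonempty cut $\partial T$, $T\subseteq\cB$, each of whose lines has its $T$-end in $S$ and its other end outside $S$.
Let $\tau(S)$ be the minimum of $\oF(J)$ over the sets $J\subseteq\partial S$ that meet every inlet of $S$.
\end{definition}

\begin{proposition}\label{prop:cut}
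$z^\OW=\max_{S\subseteq\cB}\{D(S)-\oP(S)-\tau(S)\}$.
\end{proposition}

If we contract the lines outside $\partial S$ and direct the others into $S$, the inlets become the directed cuts.
So $\tau(S)$ is the minimum weight of a dijoin, which can be computed in polynomial time \citep{LY78,Frank81}.
When $S$ and its complement are both connected, $\tau(S)$ is the smallest thermal limit in $\partial S$.

Known susceptances can be used to tighten the bound.
Fix a subspace $\Theta\subseteq\R^\cB$, and in the definition of $z(\sigma)$ require only that some $\theta'\in\Theta$ satisfy $\sigma_ks_k\ge0$ for all $k$, where $s_k=f_k/B_k-(N^\top\theta')_k$.
By Lemma \ref{lem:fixed} with $\varphi=s$, the maximum over $\sigma$ is still at least $z^\DC(B)$.
It is nonincreasing in $\Theta$, and it is exact once $\Theta$ contains an optimal angle vector.
The defender's problem is then no longer a pure network flow.

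\subsection{Comparison with Radial Configurations and Fixed Injections}

Kirchhoff's theorem suggests that the worst case should be a spanning tree.
The following example shows that it can be far worse.

Take a ring of $2n\ge4$ buses that alternate between generators of capacity 2 and loads of demand 2.
Lines leading clockwise from a generator to a load have limit $t\in(0,1]$, and the others have limit 1.
Network flow serves $n(1+t)$ units, and the worst spanning tree serves $n(1+t)-1$.
The two strong orientations serve $nt$ and $n$.
By Theorem \ref{thm:main}, there are susceptances for which DCOPF serves arbitrarily close to $nt$.
For small $t$ the closed ring is then almost useless, although it works well after any one line is opened.
With equal limits this effect is bounded.

\begin{proposition}\label{prop:radial}
In a connected network, let $R$ be the minimum, over spanning trees, of the largest load that the tree alone can serve.
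If all thermal limits are equal, then DCOPF serves at least $R/2$ for every $B$.
The constant $1/2$ is best possible, and for unequal limits no positive constant is valid.
\end{proposition}

The dispatch in Theorem \ref{thm:main}(a) must depend on the flow law.
Join two generators of capacity $n$ to each of $n\ge2$ unit loads by lines of limit 1.
In a strong orientation, one line enters each load from a generator.
Hence $z^\OW=0$, and all $n$ units can be served for every $B$.
However, each generator is a leaf of some spanning tree, and the DC flow of fixed injections tends to the tree flow as the susceptances off the tree tend to zero.
Injections that are feasible for every $B$ therefore serve at most 2 units.
So the theorem cannot be proved by testing one injection vector, as in \citet{JD21}.

\subsection{Complexity of the Bound from Theorem \ref{thm:main}}

\begin{proposition}\label{prop:complexity}
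(a) Deciding whether $z^\DC(B)=z^\NF$ for all $B>0$ is coNP-complete, even for planar networks with equal thermal limits.

(b) Suppose each bus has one relay, which controls its load, its generators and its lines.
Then $Z^\OW$ can be computed in polynomial time on networks of bounded treewidth, with $U$ part of the input.
\end{proposition}

The relay structure in (b) is the one used in the experiments of \citet{JD21}.

\section{Extension to AC Power Flow}\label{sec:ac}

Let line $k$ have series admittance $G_k-\mathrm iB_k$ with $G_k\ge0$, and assume there are no shunts.
Let $W_b$ be the squared voltage magnitude at $b$, with common bounds $0<\underline W\le\overline W$.
Each unit of load served at $b$ consumes $\eta_b\ge0$ units of reactive power.
Reactive generation has an upper limit $\overline Q_b\ge0$, which is zero at buses without a generator.
Generators have no lower reactive limit.

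In the variables $c_k,s_k$ of \citet{Jabr06}, the active and reactive power leaving $b$ on line $k\in\cK_b$ are
\[
P_{bk}=G_k(W_b-c_k)+N_{bk}B_ks_k,\qquad Q_{bk}=B_k(W_b-c_k)-N_{bk}G_ks_k .
\]
The second-order cone relaxation is
\begin{subequations}\label{eq:soc}
\begin{align}
&\textstyle\sum_{k\in\cK_b}P_{bk}\le p_b-(D_b-l_b)&&\forall b\in\cB\label{eq:active}\\
&\textstyle\sum_{k\in\cK_b}Q_{bk}\le\overline Q_b-\eta_b(D_b-l_b)&&\forall b\in\cB\label{eq:reactive}\\
&P_{bk}\le\oF_k&&\forall b\in\cB,\ k\in\cK_b\label{eq:thermal}\\
&c_k^2+s_k^2\le W_{o(k)}W_{d(k)}&&\forall k\in\cK\\
&\underline W\le W_b\le\overline W,\quad0\le p_b\le\oP_b,\quad0\le l_b\le D_b&&\forall b\in\cB .
\end{align}
\end{subequations}
Writing the balance constraints as inequalities is the load over-satisfaction assumption.
A solution of (\ref{eq:soc}) is an \emph{AC state} if there is $\theta$ with
\[
c_k+\mathrm is_k=\sqrt{W_{o(k)}W_{d(k)}}\;e^{\mathrm i(\theta_{o(k)}-\theta_{d(k)})}\qquad\forall k\in\cK .
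\]
Let $\zeta(\sigma)$ be the minimum of $l(\cB)$ subject to (\ref{eq:soc}) and $\sigma_ks_k\ge0$ for all $k$.
This convex program has a compact feasible set, which contains the state with equal voltages, no flow and all load shed.

\begin{theorem}\label{thm:ac}
\begin{enumerate}
\item[(a)] Every network has an AC state with load shed at most $\max_{\sigma\in\Sigma}\zeta(\sigma)$ and with $|\theta_{o(k)}-\theta_{d(k)}|\le\pi/2$ for all $k$.
\item[(b)] If $\underline W=\overline W=1$ and (\ref{eq:reactive}) is omitted from the model, the state can be chosen with equality in (\ref{eq:active}) at every bus.
\item[(c)] If $G=0$, the state can be chosen with equality in (\ref{eq:active}) at every bus and in (\ref{eq:reactive}) at every bus without a generator.
\end{enumerate}
\end{theorem}

Thus the AC load shed lies between the value of the cone relaxation and the value of its worst one-way copy.
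On a tree the two coincide, and (a) reduces to the known exactness result.
On a ring the upper bound takes two cone programs.
Parts (b) and (c) remove over-satisfaction for lossy lines with fixed voltages and for lossless lines with variable voltages.
Applied to each surviving network, the theorem bounds the corresponding AC attack problem from above.
We do not claim that these AC bounds are sharp.

\section{Conclusion}\label{sec:conclusion}

Network flow describes a grid with the most favorable susceptances.
We have shown that one-way network flow describes a grid with the least favorable ones.
This determines how much load shed the network flow restriction can miss, and it gives an upper bound on the worst-case attack that extends to nonlinear power flow.

We report no computational experiments.
The bound guards against extreme susceptances and may credit a large cut with only its weakest line, so it can be conservative on a particular meshed grid.
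Future work should test how well (\ref{eq:milp}) scales, and whether a few reference angle vectors close the gap in practice.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

For $\sigma\in\Sigma$ and $S\subseteq\cB$, let $I_\sigma(S)$ be the set of lines in $\partial S$ that can carry power into $S$, namely the cut-arcs and the lines directed into $S$.
Attach a source to each bus with capacity $\oP_b$, and each bus to a sink with capacity $D_b$.
The cut with $S$ on the sink side has capacity $\oP(S)+\oF(I_\sigma(S))+D(\cB\setminus S)$.
The max-flow min-cut theorem therefore gives
\begin{equation}\label{eq:mincut}
z(\sigma)=\max_{S\subseteq\cB}\{D(S)-\oP(S)-\oF(I_\sigma(S))\}.
\end{equation}
We also use the following standard facts.

\begin{lemma}\label{lem:circ}
\begin{enumerate}
\item[(i)] For each $\sigma\in\Sigma$ there is a circulation $y$ with $1\le\sigma_ky_k\le m$ whenever $\sigma_k\ne0$, and $y_k=0$ otherwise.
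\item[(ii)] For each circulation $y$ there is $\sigma\in\Sigma$ with $\sigma_ky_k=|y_k|$ for all $k$. In particular, $\Sigma\ne\emptyset$.
\item[(iii)] If $\partial S$ contains a line that is not a cut-arc, so does $I_\sigma(S)$. Hence $I_\sigma(S)\ne\emptyset$ whenever $\partial S\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose a directed cycle through each directed line, and add the unit flows around these cycles.

For (ii), note that all circulations vanish on cut-arcs, while every other line is in the support of some circulation.
A generic circulation $y'$ is therefore nonzero on all the other lines.
For small $t>0$ the same is true of $y+ty'$, which has the sign of $y$ wherever $y\ne0$.
Its sign vector is a strong orientation, because a circulation decomposes into flows around cycles that follow its signs.

For (iii), a directed cycle that crosses $\partial S$ must enter $S$.
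\end{proof}

\subsection{Proof of Observation \ref{obs:milp}}

Take a feasible solution of (\ref{eq:milp}), let $S=\{b:\mu_b=1\}$, and work in the surviving network.
The vector $y$ is a circulation there.
Choose $\sigma$ by Lemma \ref{lem:circ}(ii).

A surviving line $k\in\partial S$ can have $\lambda_k<1$ only if $o(k)\in S$ and $\xi_k^+=1$, or $d(k)\in S$ and $\xi_k^-=1$.
In the first case $y_k\ge1$, and in the second $y_k\le-1$.
In both, $\sigma$ directs $k$ out of $S$.
Thus $\lambda_k=1$ on $I_\sigma(S)$.
Also, $\gamma_g=1$ for available generators in $S$, and $\alpha_b=0$ for available loads outside $S$.
The objective is therefore at most the unavailable load plus the term for $S$ in (\ref{eq:mincut}), which is at most $Z^\OW$.

Conversely, take an attack, an orientation $\sigma$ and a set $S$ attaining $Z^\OW$.
Let $\mu$ indicate $S$, and take $y$ from Lemma \ref{lem:circ}(i), extended by zero.
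Let $\xi^+$ and $\xi^-$ indicate the lines with $y_k>0$ and $y_k<0$, and let $\lambda$ indicate $I_\sigma(S)$.
Set $\alpha_b=\max\{\mu_b,1-w_b\}$ and $\gamma_g=\mu_{b(g)}u_g$.
This solution is feasible and has value $Z^\OW$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The key step is an intermediate value theorem for networks, in the spirit of the Poincar\'e--Miranda theorem.
On a ring the idea is simple.
The angle differences of a clockwise flow have a nonnegative sum around the ring, and those of a counterclockwise flow have a nonpositive sum.
Some mixture of the two flows has sum zero.
The lemma does this for all cycles at once.

\begin{lemma}\label{lem:fixed}
Let $X$ be the convex hull of points $x^\sigma$, $\sigma\in\Sigma$, in a Euclidean space.
Let $s:X\to\R^\cK$ be affine, with $\sigma_ks_k(x^\sigma)\ge0$ for all $\sigma$ and $k$.
Let $\varphi:X\to\R^\cK$ be continuous, with $\varphi_k\ge0$ wherever $s_k\ge0$ and $\varphi_k\le0$ wherever $s_k\le0$.
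Then $\varphi(x)=N^\top\theta$ for some $x\in X$ and $\theta\in\R^\cB$.
\end{lemma}

\begin{proof}
Let $Y=\{y:Ny=0,\ \|y\|_2\le1\}$, and define
\[
H(y)=\{x\in X:\ y_ks_k(x)\ge0\ \ \forall k\},\qquad
M(x)=\operatorname*{arg\,min}_{y\in Y}\ y^\top\varphi(x).
\]
The set $H(y)$ contains $x^\sigma$ for the orientation $\sigma$ given by Lemma \ref{lem:circ}(ii).
So $(x,y)\mapsto H(y)\times M(x)$ is a correspondence from the compact convex set $X\times Y$ to itself, with nonempty convex values.
Its graph is closed because $s$ and $\varphi$ are continuous.
By the theorem of \citet{Kakutani41}, every such correspondence has a fixed point, so there are $x\in H(y)$ and $y\in M(x)$.

Since $x\in H(y)$, we have $y_k\varphi_k(x)\ge0$ for every $k$.
Since $y\in M(x)$, it follows that $\tilde y^\top\varphi(x)\ge0$ for all $\tilde y\in Y$.
As $Y=-Y$, the vector $\varphi(x)$ is orthogonal to $\ker N$, and hence lies in the range of $N^\top$.
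\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $x^\sigma\in\Pi$ attain $z(\sigma)$.
Every point in the convex hull of these points lies in $\Pi$ and has load shed at most $z^\OW$.
Continuity gives $\psi_k(0)=0$, so Lemma \ref{lem:fixed} applies with $s=f$ and $\varphi_k=\psi_k(f_k)$.
This proves (a).

(b) By (\ref{eq:mincut}), choose $\sigma$ and $S$ with $z^\OW=D(S)-\oP(S)-\oF(I_\sigma(S))$.
Let $E=\partial S\setminus I_\sigma(S)$ be the set of lines directed out of $S$.
Take $y$ from Lemma \ref{lem:circ}(i), and set
\[
B_k=|y_k|\quad(k\in E),\qquad B_k=m/\varepsilon\quad(k\notin E).
\]
If $(f,p,l)\in\Pi$ satisfies (\ref{eq:ohm}), then
\[
0=y^\top N^\top\theta=\sum_{k\in\cK}\frac{y_kf_k}{B_k}=\sum_{k\in E}\sigma_kf_k+\frac\varepsilon m\sum_{k\notin E}y_kf_k .
\]
The net flow into $S$ along $E$ is $-\sum_{k\in E}\sigma_kf_k$, which is therefore at most $\varepsilon\oF(\cK)$.
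The remaining lines of $\partial S$ bring in at most $\oF(I_\sigma(S))$.
Summing the balance equations over $S$ gives
\[
l(S)\ge D(S)-\oP(S)-\oF(I_\sigma(S))-\varepsilon\oF(\cK)=z^\OW-\varepsilon\oF(\cK).
\]
This proves (b).
The formula for the supremum follows from (a) and (b).
\end{proof}

\subsection{Proof of Corollary \ref{cor:attack}}

Exchange the supremum over $B$ with the maximum in (\ref{eq:attack}), and apply Theorem \ref{thm:main} to each surviving network.
This gives the first statement.
The second follows because $Z^\NF\le Z^\DC(B)$ for all $B$.

The hypothesis of the last statement passes to every surviving network.
If $\partial S$ contains a line that is not a cut-arc, Lemma \ref{lem:circ}(iii) shows that the term for $S$ in (\ref{eq:mincut}) is at most 0.
Otherwise $I_\sigma(S)=\partial S$, and the term is at most $z^\NF$.
Hence $z^\OW=z^\NF$ after every attack. \qed

\subsection{Proof of Proposition \ref{prop:cut}}

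By (\ref{eq:mincut}), it suffices to show that $\min_\sigma\oF(I_\sigma(S))=\tau(S)$.
If $\partial T$ is an inlet of $S$, then $\emptyset\ne I_\sigma(T)\subseteq I_\sigma(S)$.
So $I_\sigma(S)$ meets every inlet, and $\oF(I_\sigma(S))\ge\tau(S)$.

Conversely, let $J\subseteq\partial S$ meet every inlet.
Allow the lines of $\partial S\setminus J$ to be traversed only out of $S$, and all other lines in both directions.
Let $k\in\partial S\setminus J$ have ends $i\in S$ and $j\notin S$, and let $T$ be the set of buses from which $i$ can be reached.
No line can be traversed into $T$ from outside, so every line of $\partial T$ lies in $\partial S\setminus J$ and has its $T$-end in $S$.
If $j\notin T$, then $\partial T$ contains $k$ and is an inlet missed by $J$, a contradiction.
Thus $k$ lies on a cycle that respects the allowed directions.

Add the unit flows around one such cycle for each $k\in\partial S\setminus J$.
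The resulting circulation flows strictly out of $S$ on all of $\partial S\setminus J$.
Lemma \ref{lem:circ}(ii) now gives $\sigma$ with $I_\sigma(S)\subseteq J$. \qed

\subsection{Proof of Proposition \ref{prop:radial}}

Let $\emptyset\ne S\ne\cB$, and suppose that $S$ and $\cB\setminus S$ induce $h$ and $h'$ connected components.
As $C$ ranges over the components of $S$, the sets $I_\sigma(C)$ are disjoint nonempty subsets of $I_\sigma(S)$.
The same holds for the sets $I_\sigma(\cB\setminus C')$ as $C'$ ranges over the components of $\cB\setminus S$.
Therefore
\begin{equation}\label{eq:count}
|I_\sigma(S)|\ge\max\{h,h'\}.
\end{equation}
Extend spanning trees of these components to a spanning tree of the network.
It has $h+h'-1\le2|I_\sigma(S)|$ lines in $\partial S$.
With equal limits, it follows that
\[
R\le\oP(S)+2\oF(I_\sigma(S))+D(\cB\setminus S).
\]
This inequality also holds for $S=\emptyset$ and $S=\cB$.
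By (\ref{eq:mincut}), $R\le2(D(\cB)-z^\OW)$, and Theorem \ref{thm:main} gives the bound.

In the ring example, the infimum over $B$ of the load served, divided by $R$, is $nt/(n(1+t)-1)$.
This tends to $1/2$ when $t=1$ and $n\to\infty$, and to 0 when $t\to0$. \qed

\subsection{Proof of Proposition \ref{prop:complexity}}

(a) By Theorem \ref{thm:main}, the answer is negative exactly when some $\sigma\in\Sigma$ has $z(\sigma)>z^\NF$.
Such a $\sigma$ can be checked in polynomial time, so the problem is in coNP.

For hardness we use the following problem, which is NP-hard on planar graphs \citep[Section 5]{GKLS10}.
Given disjoint nonempty vertex sets $Z_1$ and $Z_2$, decide whether there are disjoint sets $V_1\supseteq Z_1$ and $V_2\supseteq Z_2$ that each induce a connected subgraph.
We may assume that the graph is connected.
By absorbing adjacent vertices one at a time, we may then require $V_1$ and $V_2$ to partition it.

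Replace each edge by two parallel lines, and let $L=2|Z_1||Z_2|$.
Put capacity $2|Z_2|$ at each bus of $Z_1$, demand $2|Z_1|$ at each bus of $Z_2$, and limit $L-1$ on every line.
Then $D(S)-\oP(S)$ equals $L$ if $Z_2\subseteq S\subseteq\cB\setminus Z_1$, and it is at most $L-2$ otherwise.
It is zero for $S=\emptyset$ and $S=\cB$.
Every other $S$ has $\oF(\partial S)\ge2(L-1)\ge L$, so $z^\NF=0$.

By (\ref{eq:count}), a positive term in (\ref{eq:mincut}) requires $Z_2\subseteq S\subseteq\cB\setminus Z_1$, with $S$ and $\cB\setminus S$ both connected.
Conversely, the only inlet of such a set is $\partial S$, so $\tau(S)=L-1$ and $z^\OW\ge1$.
Thus $z^\OW>z^\NF$ exactly when $V_1$ and $V_2$ exist.

(b) By Proposition \ref{prop:cut}, $Z^\OW$ is the maximum of $D(A)+D(S)-\oP(S)-\oF(J)$ over triples $(A,S,J)$ with $|A|\le U$ and the following property.
The sets $A,S\subseteq\cB$ are disjoint, and $J\subseteq\cK$ meets every inlet of $S$ in the network with $A$ deleted.
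This property is expressible in monadic second-order logic with vertex and edge sets.
On graphs of bounded treewidth, any such property is recognized by a finite automaton running on a binary tree that can be constructed in polynomial time, with each vertex and edge represented once \citep{ALS91}.
At each tree node, store the best partial objective for each automaton state and each value of $|A|$.
This dynamic program runs in polynomial time. \qed

\subsection{Proof of Theorem \ref{thm:ac}}

For parts (b) and (c), we remove the surplus from each point before applying Lemma \ref{lem:fixed}.
The next lemma shows that this can be done continuously.
Its proof adapts an argument of \citet{GKR68}.

\begin{lemma}\label{lem:cont}
Let $X$ be a polytope, and let $\Gamma(x)$, $x\in X$, be nonempty subsets of a Euclidean space whose graph is compact and convex.
Then the point $\rho(x)$ of $\Gamma(x)$ nearest to a fixed point $e$ depends continuously on $x$.
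\end{lemma}

\begin{proof}
Let $x_n\to x$.
Near $x$, the polytope coincides with a cone with apex $x$.
So for large $n$ we can write $x_n=(1-t_n)x+t_nx_n'$, with $x_n'\in X$, $t_n\in[0,1]$ and $t_n\to0$.
By convexity, $(1-t_n)\rho(x)+t_n\rho(x_n')\in\Gamma(x_n)$.
Hence $\limsup\|\rho(x_n)-e\|\le\|\rho(x)-e\|$.
Every limit point of $\rho(x_n)$ lies in $\Gamma(x)$, so it equals $\rho(x)$ by uniqueness of the nearest point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac}]
Let $x^\sigma$ attain $\zeta(\sigma)$, and let $X$ be the convex hull of these points.
Every $x=(W,c,s,p,l)\in X$ is feasible for the relaxation and has load shed at most $\max_\sigma\zeta(\sigma)$.
Define
\[
\hat c_k(W,s)=\sqrt{W_{o(k)}W_{d(k)}-s_k^2},\qquad
\Phi_k(W,s)=\arcsin\frac{s_k}{\sqrt{W_{o(k)}W_{d(k)}}}.
\]
Then $\hat c_k+\mathrm is_k=\sqrt{W_{o(k)}W_{d(k)}}\,e^{\mathrm i\Phi_k}$ and $|\Phi_k|\le\pi/2$.
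The function $\hat c_k$ is concave, being the square root of the determinant of a positive semidefinite $2\times2$ matrix.
Since $\hat c_k\ge c_k$, replacing $c$ by $\hat c$ increases no $P_{bk}$ or $Q_{bk}$, and so preserves feasibility.

\medskip
(a) Apply Lemma \ref{lem:fixed} with $\varphi=\Phi(W,s)$.
At the resulting point, replace $c$ by $\hat c$.
This gives the required AC state.

\medskip
(b) For $x\in X$, let $\Gamma(x)$ consist of the pairs $(s',p')$ such that each $s_k'$ lies between 0 and $s_k$, $0\le p'\le\oP$, and
\begin{equation}\label{eq:trim}
\sum_{k\in\cK_b}\Big[G_k\Big(1-\sqrt{1-(s_k')^2}\Big)+N_{bk}B_ks_k'\Big]\le p_b'-(D_b-l_b)\qquad\forall b\in\cB .
\end{equation}
This set contains $(s,p)$.
Let $(s',p')$ now denote its point of least norm.
The hyperplanes $s_k=0$ divide $X$ into finitely many closed polytopes, and over each of them the graph of $\Gamma$ is compact and convex.
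By Lemma \ref{lem:cont}, $(s',p')$ is continuous on each of them, and hence on $X$.

Suppose that (\ref{eq:trim}) is strict at $b$.
If $p_b'>0$, we can decrease it.
Otherwise the left side is negative, so $N_{bk}s_k'<0$ for some $k\in\cK_b$.
A small decrease in $|s_k'|$ keeps the constraint at $b$ satisfied and decreases the left side at the other end of $k$.
Either move reduces the norm, a contradiction.
So (\ref{eq:trim}) holds with equality.

The larger of the two powers entering line $k$ is $G_k(1-\sqrt{1-(s_k')^2})+B_k|s_k'|$.
This increases with $|s_k'|$, and $|s_k'|\le|s_k|$, so (\ref{eq:thermal}) still holds.
Apply Lemma \ref{lem:fixed} with $\varphi_k=\arcsin s_k'$.
At the resulting point, $(\mathbf 1,\hat c(\mathbf 1,s'),s',p',l)$ is the required state.

\medskip
(c) Choose each $x^\sigma$ to minimize $\|s\|^2+\|p\|^2$ among the optimal solutions.
Since $G=0$, the variable $s$ does not appear in (\ref{eq:reactive}).
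The two moves used in (b), with $W$ and $c$ held fixed, show that (\ref{eq:active}) is tight at $x^\sigma$.
It is linear, so it is tight on all of $X$.

Next we raise voltages, as is done to find high-voltage solutions on radial networks \citep{DMS17}.
Let $\Gamma(x)$ consist of the vectors $W'$ with $W\le W'\le\overline W\mathbf 1$ that agree with $W$ at generator buses and satisfy
\begin{equation}\label{eq:raise}
\sum_{k\in\cK_b}B_k\big(W_b'-\hat c_k(W',s)\big)\le\overline Q_b-\eta_b(D_b-l_b)\qquad\forall b\in\cB .
\end{equation}
This set contains $W$, and its graph is compact and convex.
Let $W'$ now denote its point nearest to $\overline W\mathbf 1$, which is continuous in $x$ by Lemma \ref{lem:cont}.

Suppose that (\ref{eq:raise}) is strict at a bus $b$ without a generator.
The right side is nonpositive, so the left side is negative.
This forces $W_b'<\overline W$, because $\hat c_k\le\overline W$.
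A small increase in $W_b'$ keeps the constraint at $b$ satisfied and increases no other left side.
It also moves $W'$ closer to $\overline W\mathbf 1$, a contradiction.

Since $G=0$, changing $W$ and $c$ does not affect active power.
Apply Lemma \ref{lem:fixed} with $\varphi=\Phi(W',s)$.
At the resulting point, $(W',\hat c(W',s),s,p,l)$ is the required state.
\end{proof}

\end{document}
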